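\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Match}{Match}

\title{Sharp Bounds on the Size of Representative Datasets\\ that Reproduce Neural Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced dataset can replace the original one if training on it produces the same network. We determine how small a weighted subset with this property can be. For any analytic model with $P$ parameters, $O(P(1+H)(H+\log(1/\varepsilon)))$ examples reproduce every iterate of gradient descent to precision $\varepsilon$, where $H$ is the normalized training time. No convexity or stability is assumed. For fixed $H$, the bound depends neither on the size of the dataset nor on the number $T$ of steps, and the subset is found without carrying out the full training. Capped at $PT+1$, the bound is optimal up to a constant factor, including its quadratic growth in $H$. The situation changes for other architectures. With one hidden ReLU layer, $\Theta(PT)$ examples are needed in the worst case, even to preserve the accuracy. For the perceptron on $\R^n$, $n+1$ suitably weighted examples always give exactly the same trained weights.
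\end{abstract}

\section{Introduction}

Much of the cost of training a neural network comes from the number of examples that have to be stored and revisited. Gonzalez-Diaz, Guti\'errez-Naranjo and Paluzo-Hidalgo \cite{GGP} proposed to train instead on a \emph{representative dataset}, in which every original example has a nearby representative with the same label. For a perceptron with a given weight vector, they compared the loss and the accuracy on the two datasets. They left other architectures and training algorithms for future work.

Their aim, however, concerns two different weight vectors: the one learned from the original data and the one learned from the reduced data. The loss is not convex, and a small change in the data may be amplified exponentially during training. We therefore ask directly:
\begin{quote}
\emph{How many examples must be kept, with suitable weights, for gradient descent to return the network that it returns on the whole dataset?}
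\end{quote}

Existing guarantees are mainly of three kinds. The first approximates the whole loss landscape. Covering the data at scale $\varepsilon$, as in \cite{GGP}, may take about $\varepsilon^{-n}$ points in $\R^n$. Karnin and Liberty \cite{KL} need $O(\sqrt n/\varepsilon)$ points for a single analytic unit with small weights. The closest result to ours is that of Wang, Luo, Poggio, Chuang and Ziyin \cite{WLP}. By matching moments, they preserve smooth functions of a dataset of size $N$, such as the outcome of a fixed training procedure, with $O(\log^n(N/\varepsilon))$ weighted examples. They also show that the exponent $n$ is necessary if one subset is to serve all such functions.

The second kind concerns convex problems, where Carath\'eodory's theorem preserves a least-squares objective \cite{MJF} or a minimizer \cite{HMSY}. The third approximates gradients \cite{MBL}, often by selecting again as training proceeds \cite{COA,KSR}. In particular, Cosentino, Oberhauser and Abate \cite{COA} match the gradient at one iterate by Carath\'eodory's theorem and reuse that subset for several steps. Related questions are studied for synthetic data \cite{CWT,KNT}, and exponentially small error under data pruning was predicted in a teacher--student model in \cite{SGS}.

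Fix the initial weights, a learning rate $\eta$ and a number of steps $T$. Let $P$ be the number of parameters, and let $H$ be the training time $\eta T$, normalized as in Definition~\ref{def:analytic}. Our main result (Theorems~\ref{th:upper} and~\ref{th:lower}) is that, for analytic models, the worst-case answer to the question is
\begin{equation}\label{eq:main}
\Theta\Big(P\cdot\min\big\{T,\;H\,(H+\log(1/\varepsilon))\big\}\Big)
\end{equation}
whenever $H\geq5$, $T\geq H$ and $H+\log(1/\varepsilon)$ exceeds a constant multiple of $\log P$. The upper bound needs no such restriction if the first factor $H$ is replaced by $1+H$. Thus the factor $\log^n(1/\varepsilon)$ of \cite{WLP} becomes $P\log(1/\varepsilon)$ once the subset is allowed to depend on the model and on its initialization. The reason is that two datasets which agree on $k$ consecutive steps keep agreeing, up to an error of order $2^{-k}$, for a number of steps proportional to $1/\eta$.

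We then study specific architectures with the mean squared error. For the perceptron, $n+1$ examples give exactly the same trained weights, and $O((\eta T/\varepsilon)^2)$ examples give error $\varepsilon$ on bounded data of any dimension (Theorem~\ref{th:perceptron}). One hidden $\tanh$ unit already makes every dimension-free bound exponential in $\eta T$ (Theorem~\ref{th:tanh}). With a hidden ReLU layer, the activation used in the synthetic multi-layer experiments of \cite{GGP}, the accuracy can fall from $1$ to about $1/2$ unless $\Omega(PT)$ examples are kept, however short the training time is (Theorem~\ref{th:relu}). To our knowledge, these are the first matching upper and lower bounds for reproducing nonconvex training from a subset of the data.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:rep} gives the selection algorithm and its analysis, and Section~\ref{sec:optimal} proves its optimality. Sections~\ref{sec:perceptron} and~\ref{sec:multi} treat the perceptron and multi-layer networks. Section~\ref{sec:conclusions} discusses limitations and open questions.

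\section{Background}\label{sec:background}

\subsection{Neural Networks}

A dataset is a list $\cD=((x_i,c_i))_{i=1}^N$ of labelled points of $\R^n$, possibly with repetitions. A model with parameters $\theta\in\R^P$ assigns a loss $E_i(\theta)$ to each example. We write $g_i=\nabla E_i$.

A \emph{weighting} is a vector $\nu\in[0,\infty)^N$. Its \emph{size} is its number of nonzero entries and its \emph{mass} is $\sum_i\nu_i$. It is a \emph{probability weighting} if its mass is $1$. The original dataset corresponds to $\mu=(1/N,\dots,1/N)$. A subscript $\nu$ denotes a weighted sum, as in $g_\nu=\sum_i\nu_ig_i$. Gradient descent on $\nu$ is the recursion
\begin{equation}\label{eq:gd}
\theta_0(\nu)=\theta_0,\qquad \theta_{t+1}(\nu)=\theta_t(\nu)-\eta\, g_\nu(\theta_t(\nu))\quad(0\leq t<T).
\end{equation}
We abbreviate $\theta_t=\theta_t(\mu)$ and $\tau=\eta T$. All vector norms are Euclidean.

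In Sections~\ref{sec:perceptron} and~\ref{sec:multi} the labels lie in $\{0,1\}$. The network computes a real number $f(\theta,x)$ and predicts $1$ if and only if $f(\theta,x)\geq0$. Accuracy is always measured on the original dataset. The loss is $E_i=\frac12(c_i-\sigma(f(\theta,x_i)))^2$, where $\sigma(z)=1/(1+e^{-z})$. With $\ell_i=2c_i-1$, this gives
\begin{equation}\label{eq:grad}
g_i(\theta)=-R\big(\ell_if(\theta,x_i)\big)\,\ell_i\nabla_\theta f(\theta,x_i),\qquad R(z)=\sigma(z)\sigma(-z)^2\in(0,\tfrac14].
\end{equation}
The function $R$ is $1$-Lipschitz and $R(0)=1/8$. We write $\hat x=(1,x)\in\R^{n+1}$.

\subsection{Analytic Models}

\begin{definition}\label{def:analytic}
The run $\theta_0,\dots,\theta_T$ is \emph{$(r,G)$-analytic} if every $g_i$ extends holomorphically to the open balls $B(\theta_t,r)\subset\C^P$, with $\|g_i\|\leq G$ there. Its \emph{horizon} is $H=\tau G/r$.
\end{definition}

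Consider a network built from real-analytic operations, such as sigmoid, $\tanh$, softplus, GELU or softmax, with an analytic loss. By compactness, $r$ and $G$ can be chosen in terms of the architecture and of bounds on the data and the iterates. Given those bounds, they do not depend on $N$, $\eta$ or $T$.

They need not depend on the dimensions either. Take a $\tanh$ network with the loss above, whose inputs, bias vectors and weight matrices (in operator norm) are bounded by $M$. On the strip $|\mathrm{Im}\,z|\leq1$, both $\tanh$ and $\sigma$ have bounded derivative, and $\tanh0=0$. A complex perturbation of $\theta$ of small norm $r$ therefore moves each pre-activation vector by $O(r)$, and backpropagation gives $\|g_i\|=O(1)$. The constants depend only on $M$ and the depth.

We use the Cauchy estimate in the following form: if $F$ is holomorphic and $\|F\|\leq M$ on $B(z,d)$, then $\|DF(z)\|_{\rm op}\leq M/d$.

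\section{Representative Datasets for Training}\label{sec:rep}

\begin{definition}
A weighting $\nu$ is \emph{$\varepsilon$-faithful} if $\|\theta_T(\nu)-\theta_T\|\leq\varepsilon$.
\end{definition}

If $f$ is $L$-Lipschitz in $\theta$, the two trained networks then predict the same label at every point, seen or unseen, where $|f(\theta_T,x)|>L\varepsilon$. Our baseline is the following standard observation.

\begin{proposition}\label{prop:match}
For every finite $Y\subset\R^P$ there is a probability weighting $\nu=\Match(Y)$ of size at most $P|Y|+1$ with $g_\nu=g_\mu$ on $Y$. In particular, every model has a $0$-faithful probability weighting of size at most $PT+1$.
\end{proposition}

\begin{proof}
The vector $(g_\mu(y))_{y\in Y}\in\R^{P|Y|}$ is the average of the $N$ vectors $(g_i(y))_{y\in Y}$. By Carath\'eodory's theorem it is a convex combination of at most $P|Y|+1$ of them, and Gaussian elimination finds one. For the last claim, take $Y=\{\theta_0,\dots,\theta_{T-1}\}$ and use induction on $t$.
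\end{proof}

\subsection{Block Matching Algorithm}

Algorithm~\ref{algo} divides the steps into blocks of length $B$. It looks at the whole dataset only during the first $k$ steps of each block.

\begin{algorithm}[ht]
\caption{Block Matching Algorithm}\label{algo}
\textbf{Input} A dataset $\cD$, the parameters $\theta_0,\eta,T$, and positive integers $B,k$\\
\textbf{Output} A probability weighting $\nu$
\begin{algorithmic}[1]
\State $y_0=\theta_0$
\For{$s=0,B,2B,\dots$ with $s<T$}
\State $I_s=\{t: s\leq t<\min(s+B,T)\}$ and $S_s=\{t\in I_s:t<s+k\}$
\State $y_{t+1}=y_t-\eta g_\mu(y_t)$ for $t\in S_s$
\State $\nu^s=\Match(\{y_t:t\in S_s\})$
\State $y_{t+1}=y_t-\eta g_{\nu^s}(y_t)$ for $t\in I_s\setminus S_s$
\EndFor
\State $\nu=\Match(\{y_t:t\in S\})$, where $S=\bigcup_sS_s$
\end{algorithmic}
\end{algorithm}

The analysis rests on the next lemma. Cauchy estimates on shrinking balls and finite differences along orbits are known tools in the averaging theory of near-identity maps \cite{Nei,GV}. Here we apply them to the difference between the gradients of two datasets.

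\begin{lemma}\label{lem:propagate}
Let $g,\psi:B(y,1/2)\to\C^P$ be holomorphic, with $\|g\|\leq1$ and $\|\psi\|\leq2$. Put $\Phi(z)=z-\eta g(z)$. If $\psi(\Phi^j(y))=0$ for $0\leq j<k$, then
$$\|\psi(\Phi^u(y))\|\leq2^{2-k}\qquad\text{for all integers } k\leq u\leq\frac1{44\eta}.$$
\end{lemma}

\begin{proof}
Write $\Delta\varphi=\varphi\circ\Phi-\varphi$. Fix $1\leq j\leq u$ and put $d=1/(4j)$, so that $\eta\leq d/2$. Suppose that $\varphi$ is holomorphic and bounded by $M$ on $B(y,\rho)$, where $d<\rho\leq1/2$. For $z\in B(y,\rho-d)$, the segment from $z$ to $\Phi(z)$ has length at most $\eta$ and lies in $B(y,\rho-d/2)$. On that ball $\|D\varphi\|_{\rm op}\leq2M/d$. Hence $\Delta\varphi$ is holomorphic and bounded by $8j\eta M$ on $B(y,\rho-d)$. Applying this $j$ times, starting with $\rho=1/2$, gives
$$\|\Delta^j\psi(y)\|\leq2(8j\eta)^j.$$
The vector $\Delta^j\psi(y)$ is the $j$-th forward difference of the sequence $\psi(\Phi^i(y))$ at $i=0$, so it vanishes for $j<k$. Newton's formula and $\binom uj\leq(eu/j)^j$ now give
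$$\|\psi(\Phi^u(y))\|=\Big\|\sum_{j=k}^u\binom uj\Delta^j\psi(y)\Big\|\leq2\sum_{j=k}^u(8eu\eta)^j\leq2\sum_{j\geq k}2^{-j}=2^{2-k}.\qedhere$$
\end{proof}

\begin{theorem}\label{th:upper}
Consider an $(r,G)$-analytic run with horizon $H$, and let $0<\varepsilon\leq1/2$. Put
$$k=\big\lceil\log_2(4e^{2H}/\varepsilon)\big\rceil,\qquad B=\Big\lfloor\frac r{44\eta G}\Big\rfloor+1,\qquad Q=\min\{T,\,(44H+1)k\}.$$
Algorithm~\ref{algo} returns a probability weighting $\nu$ of size at most $PQ+1$ such that
$$\|\theta_t(\nu)-\theta_t\|\leq\varepsilon r\qquad\text{for all }0\leq t\leq T.$$
It evaluates the gradients of the whole dataset at no more than $Q$ iterates. Each of its other steps uses at most $Pk+1$ examples.
\end{theorem}

\begin{proof}
Dividing the parameters by $r$ and the gradients by $G$ replaces $\eta$ by $\eta G/r$. We may therefore assume $r=G=1$ and $H=\eta T$. There are at most $44H+1$ blocks, so $|S|\leq Q$. The claims on size and cost follow from Proposition~\ref{prop:match}.

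Let $\pi$ be a probability weighting with $g_\pi(y_t)=g_\mu(y_t)$ for all $t\in S$. Both $\mu$ and $\nu$ qualify. We prove by induction on $t$, simultaneously for all such $\pi$, that
\begin{equation}\label{eq:induction}
e_t(\pi):=\|\theta_t(\pi)-y_t\|\leq2^{1-k}\big((1+2\eta)^t-1\big).
\end{equation}
The right-hand side is at most $2^{1-k}e^{2H}\leq\varepsilon/2\leq1/4$. The theorem then follows from $\|\theta_t(\nu)-\theta_t\|\leq e_t(\nu)+e_t(\mu)$.

The case $t=0$ is clear. Assume \eqref{eq:induction} up to a time $t\in I_s$, and put $\psi=g_{\nu^s}-g_\pi$. For $j\in S_s$, the gradients $g_{\nu^s}$, $g_\mu$ and $g_\pi$ agree at $y_j$. So $\psi(y_j)=0$ for these $j$, and the points $y_s,\dots,y_{t+1}$ form an orbit of $z\mapsto z-\eta g_{\nu^s}(z)$. Also $B(y_s,1/2)\subset B(\theta_s,1)$, since $e_s(\mu)\leq1/4$. Either $t\in S_s$, or $k\leq t-s\leq1/(44\eta)$ and Lemma~\ref{lem:propagate} applies. In both cases $\|\psi(y_t)\|\leq2^{2-k}$.

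The points $y_t$ and $\theta_t(\pi)$ lie within $1/2$ of $\theta_t$. On that closed ball, $g_\pi$ is $2$-Lipschitz by the Cauchy estimate. Therefore
$$e_{t+1}(\pi)\leq(1+2\eta)e_t(\pi)+\eta2^{2-k},$$
which gives \eqref{eq:induction} at time $t+1$.
\end{proof}

The same subset serves for stochastic gradient descent, the algorithm considered in \cite{GGP}. Stochastic gradient descent on a probability weighting $\pi$ replaces $g_\pi$ in \eqref{eq:gd} by $g_{i_t}$, with independent indices $i_t\sim\pi$.

\begin{corollary}
In Theorem~\ref{th:upper}, let $\varepsilon\leq1/4$. With probability at least $1-2H^2e^{4H}/(T\varepsilon^2)$, the stochastic runs on $\mu$ and on $\nu$ stay within $3\varepsilon r$ of each other. Thus, for fixed $H$ and fixed confidence, $O(P\log T)$ examples give error $O(r/\sqrt T)$.
\end{corollary}

\begin{proof}
Normalize as above. For $\pi\in\{\mu,\nu\}$, let $z_t$ be the stochastic run, put $d_t=\|z_t-\theta_t(\pi)\|$, and let $t_*$ be the first time with $d_t>\varepsilon$. Before $t_*$, both points are within $1/2$ of $\theta_t$. The martingale $M_t=\eta\sum_{j<\min(t,t_*)}(g_{i_j}-g_\pi)(z_j)$ satisfies $\mathbb E\|M_T\|^2\leq\eta^2T=H^2/T$. For $t\leq\min(t_*,T)$ we have $d_t\leq\|M_t\|+2\eta\sum_{j<t}d_j$, whence $d_t\leq e^{2H}\max_j\|M_j\|$. Doob's inequality gives $\Pr(t_*\leq T)\leq H^2e^{4H}/(T\varepsilon^2)$. Combine the two cases with Theorem~\ref{th:upper}.
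\end{proof}

\section{Optimality of the Size Bound}\label{sec:optimal}

In Theorem~\ref{th:upper}, one factor of the horizon counts the blocks and the other pays for the amplification of errors. Both are necessary, even if only the final weights have to be reproduced. The model below is built for this purpose. It accumulates every discrepancy during the first half of the run and amplifies the total during the second half.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $P\geq3$, $T\geq4$, $0<\eta\leq1$ and $0<\varepsilon\leq1/2$. Assume that $\tau=\eta T\geq1$ and that $\Lambda:=\tau+\log(1/\varepsilon)\geq C\log P$. Then there are
$$N\geq cP\min\{T,\tau\Lambda\}$$
losses on $\R^P$ whose run from $\theta_0=0$ is $(1,5)$-analytic, and for which every $\varepsilon$-faithful probability weighting uses all $N$ examples.
\end{theorem}

\begin{proof}
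Put $T_1=\lfloor T/2\rfloor$ and $\tau_1=\eta T_1\geq\tau/3$, and define
$$J=\min\Big\{T_1-1,\Big\lfloor\frac{\tau_1\Lambda}{24\pi}\Big\rfloor\Big\},\qquad\Omega=\frac{\pi J}{\tau_1}\leq\frac\Lambda{24},\qquad N=(P-2)J+1.$$
For $C$ large, $J\geq1$ and $N$ has the claimed size. Let $v_1,\dots,v_N$ be the unit vertices of a centred regular simplex in $(\R^{P-2})^J$, and write $v_i=(v_{i1},\dots,v_{iJ})$. Then $v_\mu=0$. If a probability weighting has $\nu_i=0$, then $\ip{v_\nu}{v_i}=-1/(N-1)$, so
\begin{equation}\label{eq:simplex}
\|v_\nu\|\geq1/(PJ).
\end{equation}

With $\delta=J^{-1/2}e^{-2\Omega}$, define functions with values in $\R^{P-2}$ by
$$\Gamma_i(z)=\delta\sum_{j=1}^Jv_{ij}\sin\frac{\pi jz}{\tau_1},\qquad\gamma_i(z)=\frac{\Gamma_i(z+\eta)-\Gamma_i(z)}\eta.$$
On the strip $|\mathrm{Im}\,z|\leq1$, the first two derivatives of $\Gamma_i$ are bounded by $\delta\sqrt J\max(\Omega,\Omega^2)e^\Omega\leq1$. Hence $\|\gamma_i\|,\|\gamma_i'\|\leq1$ there. For $\theta=(z,u,s)\in\R\times\R^{P-2}\times\R$, let
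$$E_i(\theta)=-z-\ip u{\gamma_i(z)}-s\ip uu-s^2/2,$$
extended to complex arguments with the bilinear product. For a probability weighting $\nu$, gradient descent reads
\begin{align*}
z_{t+1}&=z_t+\eta+\eta\ip{u_t}{\gamma_\nu'(z_t)},\\
u_{t+1}&=u_t+\eta\gamma_\nu(z_t)+2\eta s_tu_t,\\
s_{t+1}&=(1+\eta)s_t+\eta\|u_t\|^2.
\end{align*}
Since $\gamma_\mu=0$, the original run is $\theta_t=(\eta t,0,0)$. On the complex unit balls around it, the three components of $g_i$ have norms at most $2$, $3$ and $2$. So the run is $(1,5)$-analytic.

Let $\nu$ be $\varepsilon$-faithful, so that $s_T\leq\varepsilon$. The sequence $s_t$ is nonnegative and nondecreasing. As $(1+\eta)^{1/\eta}\geq2$,
$$\eta\sum_{t<T_1}\|u_t\|^2\leq s_{T_1}\leq\varepsilon(1+\eta)^{-T/2}\leq e^{-\Lambda/3}=:\zeta.$$
The Cauchy--Schwarz inequality gives $\eta\sum_{t<T_1}\|u_t\|\leq\sqrt{\tau\zeta}$. Hence $|z_t-\eta t|\leq\sqrt{\tau\zeta}$ for $t\leq T_1$. Summing the recursion for $u$ and using $\eta\sum_{j<t}\gamma_\nu(\eta j)=\Gamma_\nu(\eta t)$, we obtain
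$$\|u_t-\Gamma_\nu(\eta t)\|\leq(\tau+2\zeta)\sqrt{\tau\zeta}\leq3\tau^{3/2}\sqrt\zeta\qquad(t\leq T_1).$$
The discrete sines with frequencies $1,\dots,T_1-1$ are orthogonal. Together with the triangle inequality, this gives
$$\delta\|v_\nu\|\sqrt{\tau_1/2}=\Big(\eta\sum_{t<T_1}\|\Gamma_\nu(\eta t)\|^2\Big)^{1/2}\leq\sqrt\zeta+3\tau^2\sqrt\zeta\leq4\tau^2e^{-\Lambda/6}.$$
Suppose that $\nu$ omits an example. Using \eqref{eq:simplex}, $\tau_1\geq1/3$, $\tau\leq\Lambda$ and $J\leq\Lambda^2$, we get
$$e^{\Lambda/6}\leq10\tau^2PJ^{3/2}e^{2\Omega}\leq10P\Lambda^5e^{\Lambda/12}.$$
This is false when $\Lambda\geq C\log P$ and $C$ is large enough.
\end{proof}

This run has horizon $H=5\tau$, so Theorems~\ref{th:upper} and~\ref{th:lower} together prove \eqref{eq:main}.

\section{The Perceptron Case}\label{sec:perceptron}

For the perceptron $f(w,x)=\ip w{\hat x}$, both the error and the dependence on the training time can be removed, provided that the mass of the weighting is left free. Changing the mass amounts to rescaling the learning rate.

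We allow any \emph{schedule} of numbers $\eta_{t,i}\geq0$ fixed in advance, with updates $w_{t+1}=w_t-\sum_i\eta_{t,i}\nu_ig_i(w_t)$. This includes gradient descent, mini-batches, decaying learning rates and each realization of stochastic gradient descent. An example is \emph{visited} if $\sum_t\eta_{t,i}>0$. Put $v_i=\ell_i\hat x_i$ and $X=\max_i\|v_i\|$. By \eqref{eq:grad},
\begin{equation}\label{eq:alpha}
w_T(\nu)=w_0+\sum_i\alpha_i(\nu)v_i,\qquad\alpha_i(\nu)=\nu_i\sum_{t<T}\eta_{t,i}R\big(\ip{w_t(\nu)}{v_i}\big).
\end{equation}
The map $\nu\mapsto\alpha(\nu)$ is nonlinear, but a topological argument shows that it takes every admissible value.

\begin{lemma}\label{lem:brouwer}
For every $\beta\in[0,\infty)^N$ supported on visited examples, there is a weighting $\nu$ with the same support such that $\alpha(\nu)=\beta$.
\end{lemma}

\begin{proof}
Let $Z=X(\|w_0\|+X\sum_i\beta_i)$. Let $\bar R(z)$ be the value of $R$ at the point of $[-Z,Z]$ nearest to $z$, and put $R_0=\min\bar R>0$. Denote by $\bar w_t(\nu)$ the run with $\bar R$ in place of $R$. For $i$ in the support of $\beta$, define
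$$\Psi_i(\nu)=\frac{\beta_i}{\sum_t\eta_{t,i}\bar R(\ip{\bar w_t(\nu)}{v_i})},$$
and put $\Psi_i=0$ otherwise. The map $\Psi$ is continuous on $[0,\infty)^N$, and its image lies in a compact box there. Brouwer's theorem gives a fixed point $\nu$, which has the same support as $\beta$.

In the modified run on $\nu$, the coefficient of $v_i$ increases from $0$ to $\beta_i$. Hence $|\ip{\bar w_t(\nu)}{v_i}|\leq Z$ for all $t$ and $i$. The modified run is therefore the true run, and $\alpha(\nu)=\beta$.
\end{proof}

\begin{theorem}\label{th:perceptron}
Fix a binary dataset in $\R^n$, initial weights and a schedule, and put $A=\sum_i\alpha_i(\mu)$.
\begin{enumerate}
\item There is a $0$-faithful weighting of size at most $n+1$. This bound cannot be lowered in general.
\item For every $m\geq1$, there is an $(AX/\sqrt m)$-faithful weighting of size at most $m$.
\end{enumerate}
For gradient descent, $A\leq\tau/4$, and the masses are bounded in terms of $X$, $\|w_0\|$ and $\tau$ only.
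\end{theorem}

\begin{proof}
Minimize $\sum_i\beta_i$ over the vectors $\beta\geq0$ supported on visited examples with $\sum_i\beta_iv_i=w_T(\mu)-w_0$. This linear program is feasible by \eqref{eq:alpha}. A basic optimal solution has at most $n+1$ nonzero entries and sum at most $A$. Apply Lemma~\ref{lem:brouwer} to it. Conversely, if the dataset consists of $n+1$ affinely independent visited points, the $v_i$ form a basis. Exactness then forces $\alpha_i(\nu)=\alpha_i(\mu)>0$ for every $i$.

For the second claim we use Maurey's argument \cite{Pis}. We may assume $A>0$. Draw $m$ independent indices with probabilities $\alpha_i(\mu)/A$, and let $\beta_i$ be $A/m$ times the number of occurrences of $i$. The vector $\sum_i\beta_iv_i$ has mean $w_T(\mu)-w_0$ and mean squared deviation at most $A^2X^2/m$. Apply Lemma~\ref{lem:brouwer} to an outcome that meets this bound.

For gradient descent, $R\leq1/4$ gives $A\leq\tau/4$. In both constructions the mass is at most $A/(\tau R_0)\leq1/(4R_0)$.
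\end{proof}

\section{The Multi-layer Neural Network Case}\label{sec:multi}

Theorem~\ref{th:perceptron} does not extend to networks with a hidden layer. The failure is visible in the accuracy, and it persists for weightings of any prescribed mass.

\subsection{One Smooth Hidden Unit}

Let $f((a,w),x)=a\tanh\ip wx$. For this network, any size bound that is independent of the dimension must be exponential in the training time. The proof uses a monotone variant of the balance between layers that gradient flow is known to conserve in homogeneous networks \cite{DHL}.

\begin{theorem}\label{th:tanh}
Let $M\geq8$ be an integer and $W\geq1$. There are a dataset in the ball of radius $\sqrt2$ of $\R^{M+2}$, initial weights of norm at most $2$, and a time $\tau\leq C\log M$, with $C$ absolute, such that the following holds for all large $T$ and $\eta=\tau/T$. Training on the whole dataset gives accuracy $1$. Training on any weighting of size at most $M/4-1$ and mass at most $W$ gives accuracy at most $1/100$, and no such weighting is $\frac12$-faithful.
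\end{theorem}

\begin{proof}
Let $e,e',\xi_1,\dots,\xi_M$ be an orthonormal basis, and choose $100M$ labels arbitrarily. The $M$ \emph{main} examples are $x_i=\ell_i(e+\xi_i)$. The $99M$ \emph{probes} are $x_i=\ell_i\vartheta e'$, with $\vartheta>0$ small. Start from
$$w_0=-e-e',\qquad a_0=\sqrt{1-2/M}\,\sinh1.$$

We first study gradient flow with $\vartheta=0$. The probes then have zero gradient, and $\ip w{e'}=-1$ at all times. Write $u=\ip we$, $v_i=\ip w{\xi_i}$, $z_i=u+v_i$ and $R_i=R(a\tanh z_i)$. With sums over the main examples,
$$\dot a=\sum_i\nu_iR_i\tanh z_i,\qquad\dot v_i=\nu_iR_i\,a\sech^2z_i,\qquad u+1=\sum_iv_i.$$

\emph{The whole dataset.} By symmetry, all the $z_i$ have a common value $z$. Put $q=\sinh z$ and $\kappa=\sqrt{1+1/M}$, and change time by $ds=\frac\kappa{100}R(a\tanh z)\sech z\,dt$. Then $d(\kappa a)/ds=q$ and $dq/ds=\kappa a$, so
$$\kappa a\pm q=(\kappa a_0\pm q_0)e^{\pm s},\qquad q_0=-\sinh1.$$
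We have $-\sinh1<\kappa a_0+q_0\leq-1/(2M)$ and $0<\kappa a_0-q_0<2.4$. Let $\tau$ be the time at which $\kappa a+q=-4$. It corresponds to $s\leq\log(8M)$. Until then, $a$ and $z$ are bounded by absolute constants, so $ds/dt$ is bounded below and $\tau\leq C\log M$. At time $\tau$ we have $a<-0.7$ and $q<-2$.

\emph{A small weighting.} Suppose that $\nu$ has size at most $m$, where $1\leq m\leq M/4-1$. As long as $a>0$, we have $\dot v_i\geq0$ and $v_i\geq0$. Since $2a\dot a=\sum_i\dot v_i\sinh(2z_i)$,
$$\frac d{dt}\Big(a^2-\sinh^2u-\sum_iv_i^2\Big)=\sum_i\dot v_i\big(\sinh(2u+2v_i)-\sinh(2u)-2v_i\big)\geq0.$$
The initial value of the quantity in parentheses is $-2\sinh^2(1)/M>-3/M$. At most $m$ of the $v_i$ are nonzero, so
$$a^2\geq u^2+\frac{(u+1)^2}m-\frac3M\geq\frac1{m+1}-\frac3M\geq\frac1M.$$
By continuity, $a\geq M^{-1/2}$ at all times.

\emph{Passing to gradient descent.} For mass at most $W$, the loss lies in $[0,W/2]$, so $\int\|\dot\theta\|^2dt\leq W/2$. All these flows therefore stay in one ball up to time $\tau$. Near that ball the gradients are uniformly Lipschitz, and those of the probes are $O(\vartheta)$. By Gr\"onwall's inequality, gradient descent differs from the flow above by $O(\eta+\vartheta)$, uniformly in $\nu$, with a constant depending on $M$ and $W$.

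Take $\vartheta$ and $\eta$ small enough. Every run then ends with $\ip w{e'}<0$. The original run ends with $a<-1/2$ and all $z_i<0$, so it classifies every example correctly. A small weighting ends with $a>0$, so it misclassifies every probe.
\end{proof}

Here $P=M+3$ and the original run stays in a ball of absolute radius. So $\Omega(P)$ examples are necessary, while Theorem~\ref{th:upper} shows that $O(P\log^2P)$ suffice.

\subsection{A Hidden ReLU Layer}

Now let $f(\theta,x)=b+\sum_{j=0}^{h-1}a_j\max\{0,\ip{w_j}{\hat x}\}$, with all $P=h(n+2)+1$ parameters trained. The derivative of the ReLU at $0$ may be any fixed number in $[0,1]$. For this network, Proposition~\ref{prop:match} is optimal up to a constant factor.

\begin{theorem}\label{th:relu}
Let $n\geq2$ and $h,T,W\geq1$, and let $0<\eta\leq1/(100nWT)$. There are a dataset in the ball of radius $2\sqrt n$ of $\R^n$, with two classes of equal size, and initial parameters in $[-1,1]$ with the following properties.
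\begin{enumerate}
\item Training on the whole dataset gives accuracy $1$. Moreover, $|f(\theta_T,x_i)|\geq c\eta/(h^3T^2)$ for all $i$, with $c>0$ absolute.
\item Training on any weighting of size $m$ and mass at most $W$ gives accuracy at most $0.51+4m/(PT)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build $\Omega(P)$ chains of examples, in which each example can be activated only through the gradient of its predecessor.

\emph{Step 1: the chains.} Let $L$ be the least odd integer with $L\geq h(T+4)$. Let $p_k\in\R^2$ be the unit vector of angle $k(\pi-\pi/L)$, for $k$ modulo $L$. Then $\ip{p_k}{p_{k+d}}=(-1)^d\cos(d\pi/L)$. This equals $-\cos(\pi/L)$ if $d\equiv\pm1$, and is at least $-\cos(3\pi/L)$ otherwise. It is at most $\cos(2\pi/L)$ if $d\not\equiv0$. Put
$$\delta=\tfrac1{10}\big(\cos\tfrac\pi L-\cos\tfrac{3\pi}L\big)=\tfrac25\sin^2\tfrac\pi L\cos\tfrac\pi L,\qquad\beta=\big(\cos\tfrac\pi L-\delta\big)^{1/2}.$$
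Thus $\delta\leq1/5$, $1/2\leq\beta^2\leq1$ and $\cos(2\pi/L)\leq1-5\delta$.

For $0\leq j<h$, let $k=j(T+4)$. The chain of unit $j$ consists of the following vectors of $\R^3$, all of norm at most $2$:
\begin{itemize}
\item the \emph{relays} $y_t=(p_{k+t},\beta)$, for $0\leq t<T$, with label $0$;
\item the \emph{goal} $y_T=(p_{k+T}-3\delta p_{k+T-1},\beta)$, with label $1$;
\item the \emph{anchor} $(p_{k+T+2},\beta)$, with label $0$.
\end{itemize}
Vectors $(p_k,\beta)$ with non-adjacent indices have inner product at least $9\delta$. Hence, for a relay $y_t$ and a vector $y$ of any chain,
\begin{equation}\label{eq:gram}
\ip{y_t}y\ \begin{cases}=-\delta&\text{if $y$ is a relay $y_{t\pm1}$ of the same chain},\\=-4\delta&\text{if $t=T-1$ and $y$ is the goal of the same chain},\\\in[0,3]&\text{otherwise}.\end{cases}
\end{equation}
The vector $\omega_j=(p_k,-(1-\delta)/\beta)$ has inner product $\delta$ with the relay $y_0$ of chain $j$. Its inner product with every other vector of every chain is at most $-\delta$.

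\emph{Step 2: the dataset and the initial weights.} Let $q=\lfloor(n+1)/3\rfloor$. Place copies of this configuration in $q$ orthogonal three-dimensional subspaces of $\R^{n+1}$. Choose them so that the normalized sum of their third axes is the bias axis $(1,0,\dots,0)$. With $\lambda=\sqrt q/\beta$, each vector $\lambda y$ has first coordinate $1$, so it equals $\hat x$ for a point $x\in\R^n$. Note that $q\leq\lambda^2\leq n$. There are now $qh\geq P/7$ chains, $q$ for each unit, and \eqref{eq:gram} still holds.

Fix an integer $K\geq800(T^2+1)/\delta$. In each chain, repeat the relay $y_t$ exactly $K^t$ times and the anchor $100K^{T-1}$ times. Repeat the goal as often as the relays and the anchor together. The classes then have equal size, and the goal and the anchor each make up at least $49\%$ of their chain. Put
$$U_t=\eta\lambda^2K^t/N,\qquad\gamma=\delta U_{T-1}/8.$$
Since $200\,qhK^{T-1}\leq N\leq204\,qhK^{T-1}$, we have $2c\eta/(h^3T^2)\leq\gamma\leq10^{-4}$ for an absolute $c>0$.

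Initially, let $a_j=1$ and $b=-2\gamma$. Let $w_j$ be a positive multiple of the sum of the $q$ copies of $\omega_j$, small enough that $\|w_j\|\leq1/2$ and $|\ip{w_j}{\hat x_i}|\leq U_0/K$ for all $i$.

Consider any weighting of mass at most $W$. While $\|w_j\|\leq1$ and $|a_j|\leq2$, one step moves each of $w_j$ and $a_j$ by at most $\eta W\lambda\leq1/(100T)$. By induction, $a_j\in[0.99,1.01]$ throughout the run.

\emph{Step 3: no relay can be skipped.} We claim that if $\ip{w_j}y\geq0$ at a time $t\leq T$, then $y=y_{t'}$ in a chain of unit $j$, with $t'\leq t$, and the relays $y_0,\dots,y_{t'-1}$ of that chain have positive weight.

This holds at time $0$. Suppose that it holds before time $t$. Then only relays of positive weight that satisfy the claim have contributed to $w_j$. They have label $0$ and $a_j>0$, so each has added a nonpositive multiple of itself. If $\ip{w_j}y$ was negative at time $0$ and is nonnegative now, one of these relays has negative inner product with $y$. By \eqref{eq:gram}, $y$ is its predecessor or its successor. This proves the claim.

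A weighting of size $m$ contains all $T$ relays of at most $m/T$ chains. In every other chain, the claim shows that the goal and the anchor both have output $b$ at time $T$. One of them is misclassified. The accuracy is therefore at most $1-0.49(1-m/(qhT))$, which proves the second assertion.

\emph{Step 4: the whole dataset.} By Step 3, each point activates at most the unit that owns its chain. We show by induction that, at each time $t<T$, the relay $y_t$ of every chain has positive pre-activation and $|f|\leq3\gamma$ on the dataset. This holds at time $0$, as $U_{T-1}/K\leq\gamma/100$.

Assume it up to time $t$. The classes have equal size and $R$ is $1$-Lipschitz, so each step has changed $b$ by at most $3\gamma\eta$. Hence $|b+2\gamma|\leq0.03\gamma$ at time $t+1$. For any point $y$ of a chain of unit $j$, the pre-activation at time $t+1$ is
\begin{equation}\label{eq:pre}
\ip{w_j}{\lambda y}=-\frac{U_t}8(1+e_1)\ip{y_t}y+e_2,\qquad|e_1|\leq0.03,\quad|e_2|\leq\frac{\delta U_t}{800}.
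\end{equation}
Indeed, the first term is the contribution of $y_t$ at step $t$, where $|R-1/8|\leq3\gamma$ and $|a_j-1|\leq0.01$. The rest consists of the initial value and of at most $T^2$ contributions of earlier relays of the same chain. Each of these is at most $U_t/K$ in absolute value.

If $t+1<T$, then \eqref{eq:gram} and \eqref{eq:pre} show that $y_{t+1}$ has positive pre-activation. All the pre-activations in \eqref{eq:pre} are at most $U_t\leq\gamma/100$ in absolute value, so $|f|\leq3\gamma$. This completes the induction.

Finally, apply \eqref{eq:pre} with $t=T-1$. Each goal has pre-activation at least $3.87\gamma$, and hence $f\geq\gamma$. Every other point has pre-activation at most $1.04\gamma$, and hence $f\leq-\gamma/2$. This proves the first assertion.
\end{proof}

Fix $n$, $h$ and a training time $\tau\leq1/(100nW)$, and let $T$ grow. The data and the weights in Theorem~\ref{th:relu} stay bounded, and the margin is at least of order $T^{-3}$. Under the same conditions, Theorem~\ref{th:upper} preserves every prediction of an analytic network on the dataset with $O(\log T)$ examples. The ReLU network needs $\Omega(T)$.

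\section{Conclusions and future work}\label{sec:conclusions}

The reduction sought in \cite{GGP} is possible for every analytic architecture, with a guarantee on the trained network itself. For a fixed horizon, the error decreases exponentially in the number of examples kept per parameter, and \eqref{eq:main} is the optimal trade-off. The perceptron admits a lossless reduction to $n+1$ examples. ReLU networks admit no general improvement on the bound $PT+1$ beyond a constant factor.

These results have limits. Our subsets are weighted and depend on the initialization and on the learning rate. Algorithm~\ref{algo} is analysed in exact arithmetic, and it reduces the dataset only when $N$ exceeds $PQ+1$. The weights in Theorem~\ref{th:perceptron} come from a fixed point theorem, and we give no efficient way to find them. The lower bounds are worst-case statements: Theorem~\ref{th:lower} uses an artificial loss, Theorem~\ref{th:tanh} has small margins, and the dataset of Theorem~\ref{th:relu} has exponentially many repetitions.

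It remains open whether a standard $\tanh$ network attains the full bound \eqref{eq:main}. It is also open whether the ReLU lower bound persists when the initial weights are drawn at random after the dataset has been fixed.

\end{document}
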